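# The Possible Predictions of a Classifier Approximately Determine its Cosine Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Cosine similarities between label representations (unembeddings) are often compared across models, although they can be changed without changing any prediction. Nielsen and Grivas showed that these cosines determine which label combinations a sigmoid classifier can predict, and that cosines of differences determine which rankings a softmax classifier can predict. In this paper we prove an approximate converse. We put each classifier in a canonical position, which changes none of its probabilities. We then show that any two non-degenerate sigmoid classifiers with the same possible label combinations have cosine matrices with correlation at least $e^{-2}$, whatever the dimension and the number of labels. No constant above $1/4$ is possible. However, if the cosines of just one of the two models are small, the correlation is close to $1$, with an error that does not depend on the size of the models. Both lower bounds extend to softmax classifiers with the same possible rankings. We conclude that nearly orthogonal label representations are approximately identified by the set of outputs they allow.

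## 1 Introduction

Take two language models with the same vocabulary, and suppose we only know that they can rank the tokens in the same ways. If one of them can put "tea" first, "coffee" second and so on through the vocabulary, then so can the other. Must their token representations look alike? There are good reasons to expect that they need not. The cosine between "tea" and "coffee" can be moved to $1$ or $-1$ without changing a probability (Nielsen and Grivas, 2026). Also, a list of possible outputs only imposes inequalities, and the solution sets of such inequalities can be arbitrarily complicated (Mnëv, 1988). We show that the representations are nevertheless forced to be similar once the symmetries of the classifier are removed.

Earlier guarantees use more information. Equal probabilities identify the representations up to a linear map (Roeder et al., 2021), and close logits give high canonical correlations (Nielsen et al., 2026). Finlayson et al. (2026) recover the column space of the unembedding matrix from sampled rankings, assuming Gaussian embeddings and equal logit variances. Uniqueness from purely ordinal information is known in the limit where the points fill a region of a space of fixed dimension (Kleindessner and von Luxburg, 2014; Goaoc et al., 2018). A vocabulary is far too small to fill a space with thousands of dimensions. We know of no earlier dimension-free bound that uses only the set of possible outputs.

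We make the following contributions:

- For sigmoid classifiers, equal sets of label combinations **force** the canonical cosine matrices to have correlation at least $e^{-2}$ (Theorem 4.4).
- If one model has small canonical cosines, the label combinations **can** determine its cosine matrix up to a small relative error (Theorem 4.7). This is our main result.
- Without small cosines, they **cannot** guarantee a constant above $1/4$, and agreement on most labels **cannot** replace agreement on all labels (Theorem 4.8).
- For softmax classifiers, the possible rankings give the same lower bounds up to $8/d$ (Theorem 5.1). When distances between labels are comparable and the differences have small cosines, they also identify most unembeddings approximately, up to one affine map (Theorem 5.2).

## 2 The Classifiers and their Patterns

A classifier with $k$ labels consists of embeddings $f(x)\in\mathbb R^d$, $d\ge2$, and an unembedding matrix $W\in\mathbb R^{k\times d}$ with rows $w_i$. A sigmoid classifier assigns label $i$ with probability $\operatorname{sigmoid}(w_i^\top f(x))$. A softmax classifier has $p(i\mid x)\propto\exp(w_i^\top f(x))$. We write $\mathbf C(W)$ for the matrix of cosines between the rows of $W$, and $BW$ for the matrix with rows $w_i-w_j$, $i<j$.

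**Definition 2.1 (Sign and Ranking Pattern; Nielsen and Grivas, 2026).** The possible label combinations and the possible rankings are
$$\mathcal S(W)=\{\operatorname{sign}(Wz): z\in\mathbb R^d,\ Wz\text{ has no zero entry}\},\qquad \mathcal R(W)=\mathcal S(BW).$$

Nielsen and Grivas prove that $\mathbf C(W)$ determines $\mathcal S(W)$ and that $\mathbf C(BW)$ determines $\mathcal R(W)$. To go the other way we must deal with two symmetries. Replacing $w_i$ by $Aw_i$ and $f$ by $A^{-\top}f$ changes the cosines but not the probabilities. For a softmax classifier, the same is true of translating the $w_i$.

## 3 The Canonical Cosine Matrix

We call $W$ *spread* if its rows are non-zero and every subspace of dimension $m$, $0<m<d$, contains fewer than $km/d$ of them. Any $k>d$ rows in general position are spread. We use the following classical fact (Tyler, 1987; Barthe, 1998; Forster, 2002; see Artstein-Avidan et al., 2020). If $W$ is spread, there is an invertible $A$ such that
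$$u_i=\frac{Aw_i}{\|Aw_i\|}\quad\text{satisfy}\quad \frac1k\sum_i u_iu_i^\top=\frac1d I, \tag{1}$$
and $A$ is unique up to a scalar and an orthogonal factor on the left. This is known as radial isotropic position. We call it *canonical position*.

**Definition 3.1 (Canonical Cosine Matrix).** For spread $W$, let $\mathbf C^*(W)$ have entries $\langle u_i,u_j\rangle$.

So $\mathbf C^*(W)$ is the ordinary cosine matrix of a model with the same probabilities. For a softmax classifier we also fix the translation, using the lifting of Kent and Tyler (1991). Proof in Appendix D.

**Lemma 3.2.** *If $[\mathbf 1,W]$ is spread, there is an invertible affine map $w_i\mapsto x_i$ such that the directions of the vectors $(1,x_i)\in\mathbb R^{d+1}$ are in canonical position. The $x_i$ are unique up to a common orthogonal map.*

We write $\mathbf C^\circ(W)$ for the cosine matrix of these $x_i\in\mathbb R^d$, giving a zero vector an arbitrary direction. Again, the $x_i$ are the unembeddings of a model with the same probabilities.

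**Definition 3.3 (Correlation).** For cosine matrices $\mathbf C,\mathbf C'$, let
$$\operatorname{corr}(\mathbf C,\mathbf C')=\frac{\sum_{i,j}C_{ij}C'_{ij}}{\|\mathbf C\|_F\|\mathbf C'\|_F}.$$

This is the uncentered version of linear CKA (Kornblith et al., 2019). In canonical position both norms equal $k/\sqrt d$, and the diagonal contributes only $d/k$ to the correlation.

## 4 Sign Patterns vs Cosine of Unembeddings

In this section $W,W'\in\mathbb R^{k\times d}$ are spread. Their canonical unit vectors $u_i,v_i$ are the rows of $U,V$, and
$$\rho=\operatorname{corr}(\mathbf C^*(W),\mathbf C^*(W')),\qquad M=\tfrac dk V^\top U .$$
Both the rank and the property of being spread can be read from the sign pattern (Björner et al., 1999). Assuming them for $W'$ is therefore no restriction when the patterns are equal.

### 4.1 Equal Sign Patterns Force Correlated Cosines

By (1), $\sqrt{d/k}\,U$ and $\sqrt{d/k}\,V$ have orthonormal columns. So the singular values of $M$ lie in $[0,1]$; they are the uncentered canonical correlations of $U$ and $V$. Expanding the correlation and using AM–GM gives
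$$\rho=\|M\|_F^2/d\ \ge\ |\det M|^{2/d}. \tag{2}$$

**Definition 4.1 (Orientation Agreement).** With $S$ ranging over sets of $d$ labels and $U_S,V_S$ the corresponding square submatrices, let
$$\beta=\frac{\left|\sum_S\det U_S\det V_S\right|}{\sum_S|\det U_S\det V_S|}\in[0,1].$$

Two lemmas connect the pattern to $\beta$ and $\beta$ to $M$. The first is standard (see Müller et al., 2016). Proofs in Appendix A.

**Lemma 4.2.** *If $\mathcal S(W)=\mathcal S(W')$, then $\beta=1$.*

**Lemma 4.3.** *We always have $e^{-d}\beta\le|\det M|\le\beta$.*

**Theorem 4.4.** *If $\mathcal S(W)=\mathcal S(W')$, then $\rho\ge e^{-2}$, and the geometric mean of the canonical correlations is at least $1/e$.*

*Proof.* The lemmas give $|\det M|\ge e^{-d}$. Now use (2). ∎

Lemma 4.3 combines Hadamard's inequality with an inequality of Anari and Oveis Gharan (2017). The idea of playing a van der Waerden type bound against Hadamard's inequality is due to Friedland (1989), who used it to find even cycles in digraphs; see also Alon and Bregman (1988).

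### 4.2 Small Cosines are Almost Determined by the Sign Pattern

**Definition 4.5 (Coherence).** For a cosine matrix $\mathbf C$, let $\chi(\mathbf C)=\sum_{i,j}C_{ij}^4\big/\sum_{i,j}C_{ij}^2$.

In dimension $d$ the mean of $C_{ij}^2$ is at least $1/d$, so $1/d\le\chi\le1$. If all cosines between different labels are at most $\mu$ in absolute value, then $\chi\le\mu^2+d/k$. Since $\chi$ is a weighted average, a few large cosines do no harm. For independent Gaussian unembeddings, $\chi(\mathbf C^*(W))\to0$ in probability when $d\to\infty$ and $k/(d\log^2d)\to\infty$ (Appendix B.5).

**Lemma 4.6.** *There are absolute constants $L,c>0$ such that we always have*
$$\rho\, e^{1-\rho}\ \ge\ \beta^{2/d}-L\,\chi(\mathbf C^*(W))^c .$$

The proof is in Appendix B. The lemma is useful because $\rho e^{1-\rho}$ reaches $1$ only at $\rho=1$.

**Theorem 4.7.** *There are absolute constants $L,c>0$ such that, if $\mathcal S(W)=\mathcal S(W')$ and $\chi=\chi(\mathbf C^*(W))$, then*
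$$\rho\ \ge\ 1-L\chi^c .$$
*Moreover, $\frac1k\sum_i\|u_i-Ov_i\|^2\le2L\chi^c$ for some orthogonal matrix $O$.*

*Proof.* Let $\tau=1-\rho$. Then $\rho e^{1-\rho}=(1-\tau)e^\tau\le1-\tau^2/2$, so Lemmas 4.2 and 4.6 give the first claim with new constants. Choose $O$ so that $OM$ is symmetric positive semidefinite. The mean squared distance is then $2-2\operatorname{tr}(OM)/d\le2-2\|M\|_F^2/d=2\tau$. ∎

Nothing is assumed about the cosines of $W'$, and neither model has to be random. The argument also tolerates different patterns. As $\chi\to0$, it gives $\rho\to1$ whenever $\beta\ge e^{-o(d)}$.

### 4.3 The Assumptions Cannot be Dropped

**Theorem 4.8.** *Let $d\ge3$, let $k$ be a positive multiple of $4d$ and let $\varepsilon>0$.*

*(a) There are $W,W'$ in general position with $\mathcal S(W)=\mathcal S(W')$ and $\rho\le\frac14+\frac1{2d}+\varepsilon$.*

*(b) There are $W,W'$ in general position which have identical rows for all but $k/d$ labels, and $\rho\le\frac1d+\varepsilon$.*

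The two counter-examples are in Appendix C.

## 5 Ranking Patterns vs Cosine of Unembeddings

In this section $k\ge d+2$, and the rows of $W$ and of $W'$ are in affine general position in $\mathbb R^d$. Then $[\mathbf 1,W]$ and $BW$ are spread, and likewise for $W'$. Proofs in Appendix D.

**Theorem 5.1.** *There are absolute constants $L,c>0$ such that, if $\mathcal R(W)=\mathcal R(W')$, then*
$$\operatorname{corr}(\mathbf C^\circ(W),\mathbf C^\circ(W'))\ \ge\ \max\Big\{e^{-2}-\frac8d,\ \ 1-L\,\chi(\mathbf C^\circ(W))^c\Big\}.$$

This answers the question from the introduction. The proof only uses that, for each $m$, the two models have the same possible sets of top $m$ labels. Full rankings also carry information about lengths.

**Theorem 5.2.** *Let $\mathcal R(W)=\mathcal R(W')$ and $\chi=\chi(\mathbf C^*(BW))$.*

*(a) We have $\operatorname{corr}(\mathbf C^*(BW),\mathbf C^*(BW'))\ge\max\{e^{-2},1-L\chi^c\}$.*

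*(b) For all $\varepsilon>0$ and $\Lambda\ge1$ there is a $\delta>0$, independent of $k$ and $d$, with the following property. Suppose the directions of the rows of $BW$ are in canonical position, $1\le\|w_i-w_j\|\le\Lambda$ for $i\ne j$, and $\chi\le\delta$. Then some invertible affine map $T$ has $\|T(w'_i)-w_i\|\le\varepsilon$ for all but $\varepsilon k$ labels.*

Part (b) is an approximate linear identifiability result which makes no reference to probabilities or to a distribution of inputs.

## 6 Discussion and Further Questions

**Correlation Between Models.** Lee et al. (2025) report correlated cosine matrices across language models, and Nielsen and Grivas ask what such correlations mean and whether they reveal a bias in learning. For canonical cosines, correlation can arise with no such bias, since agreement on the possible outputs forces it. Lemma 4.3 also works in the other direction: up to a factor $e$, the geometric mean of the canonical correlations equals $\beta^{1/d}$. We do not claim to explain those measurements, which use raw cosines.

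**Ranking Signatures.** Finlayson et al. (2026) propose the ranking pattern as a model signature and prove that forging it is hard in the worst case. Theorem 5.1 describes what a successful forgery must look like. If the original has small coherence, every model with its signature has nearly the same canonical cosine matrix.

**Possible vs Observed Predictions.** The patterns range over all $z\in\mathbb R^d$, and equality of patterns is a strong assumption. It can be weakened to a bound on $\beta$, but Theorem 4.8(b) shows that canonical position can be sensitive to a small fraction of the labels. Which conditions on the embeddings make agreement on observed inputs sufficient?

**The Best Constants.** The best constant in Theorem 4.4 lies between $e^{-2}$ and $1/4$. Our exponent $c$ is small and not optimised, so we do not offer Theorem 4.7 as a numerical guarantee for current models. Is $1-\rho=O(\chi)$?

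**Conclusion.** Raw cosines between unembeddings depend on arbitrary choices. In canonical position, the possible predictions **cannot** always determine the cosine matrix, but they always fix it up to a constant correlation. When the cosines are small, they **can** determine it up to a small relative error.

## A Proof that Equal Sign Patterns Force Correlated Cosines

We write $\lambda$ for the uniform distribution on labels and $\lambda(\cdot)$ for the average over labels, viewing $u$ and $v$ as functions of the label. For a tuple $(i_1,\dots,i_d)$, let
$$X=\frac{\det(u_{i_1},\dots,u_{i_d})}{\sqrt{\Delta}},\qquad Y=\frac{\det(v_{i_1},\dots,v_{i_d})}{\sqrt{\Delta}},\qquad \Delta=\frac{d!}{d^d}.$$
Note that $e^{-d}\le\Delta\le e\sqrt d\,e^{-d}$. By Cauchy–Binet and (1),
$$\mathbb E_{\lambda^d}X^2=\mathbb E_{\lambda^d}Y^2=1,\qquad \mathbb E_{\lambda^d}XY=\det M .$$

### A.1 Proof of Lemma 4.3

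We use Theorem 1.1 of Anari and Oveis Gharan (2017) in the following form. Let $p,q$ be multilinear real stable polynomials in $k$ variables with non-negative coefficients $p_S,q_S$. Then for every $\theta>0$,
$$\sum_Sp_Sq_S\ \ge\ e^{-k\theta}\inf_{y,z>0}\frac{p(y)q(z)}{\prod_i(y_iz_i/\theta)^{\theta}} .$$

Take $\theta=d/k$, $p(y)=\det(\theta\sum_iy_iu_iu_i^\top)$ and $q(z)=\det(\sum_iz_iv_iv_i^\top)$. Determinants of linear combinations of positive semidefinite matrices are real stable. By Cauchy–Binet, $p_S=\theta^d(\det U_S)^2$ and $q_S=(\det V_S)^2$.

By (1), $\sum_Sp_S=p(\mathbf 1)=1$ and $\sum_{S\ni i}p_S=\partial_ip(\mathbf 1)=\theta$. Weighted AM–GM therefore gives $p(y)\ge\prod_iy_i^\theta$, and in the same way $q(z)\ge\prod_i(z_i/\theta)^\theta$. So $\sum_Sp_Sq_S\ge e^{-d}$, that is,
$$Z:=\mathbb E_{\lambda^d}X^2Y^2\ \ge\ \frac{e^{-d}}{\Delta}\ \ge\ \frac1{e\sqrt d}. \tag{3}$$
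In particular the denominator of $\beta$ is positive, and $|\det M|=\beta\,\mathbb E_{\lambda^d}|XY|$.

Hadamard's inequality gives $|XY|\le1/\Delta$, so $\mathbb E_{\lambda^d}|XY|\ge\Delta Z\ge e^{-d}$. Cauchy–Schwarz gives $\mathbb E_{\lambda^d}|XY|\le1$. ∎

### A.2 Proof of Lemma 4.2

Invertible linear maps and positive scalings of rows preserve sign patterns, so $\mathcal S(U)=\mathcal S(V)$. Let $z\ne0$. A small perturbation of $z$ gives an element of $\mathcal S(U)$ that agrees with $\operatorname{sign}(Uz)$ on its non-zero entries. This element equals $\operatorname{sign}(Vz')$ for some $z'$. Hence $z^\top U^\top DVz'>0$ for every positive diagonal matrix $D$.

So $U^\top DV$ is never singular, and by continuity its determinant has the same sign for all such $D$. Letting $D$ tend to the indicator of $S$ shows that $\det U_S\det V_S$ has this sign or is zero. ∎

## B Proof that Small Cosines are Almost Determined

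We prove Lemma 4.6. Write $\chi=\chi(\mathbf C^*(W))$ and $\tau=1-\rho$, and recall that $1/d\le\chi$. We may assume that $\chi$ is below a small absolute constant, since otherwise we can enlarge $L$. All implied constants are absolute, and the constant $c>0$ may change from line to line.

### B.1 Setup

For any vector $y$, (1) gives
$$\lambda(\langle u,y\rangle^2)=\|y\|^2/d,\qquad\lambda(\langle u,y\rangle^4)\le\|y\|^4/d, \tag{4}$$
and the same holds for $v$. Coherence enters through the identity $\|\lambda(u^{\otimes4})\|^2=\chi/d$. For a matrix $T$ and vectors $y_l$, Cauchy–Schwarz against $T^{\otimes4}\sum_ly_l^{\otimes4}$ gives
$$\sum_l\lambda(\langle u,Ty_l\rangle^4)\le\|T\|^4\sqrt{\chi/d}\,\Big(\sum_{l,l'}\langle y_l,y_{l'}\rangle^4\Big)^{1/2}. \tag{5}$$

Define two probability measures on tuples, $\nu=Y^2\lambda^d$ and $\pi=X^2Y^2\lambda^d/Z$, and put
$$E_U=\tfrac1d\mathbb E_\pi\log X^2,\qquad E_V=\tfrac1d\mathbb E_\pi\log Y^2,\qquad \kappa=\tfrac1d\mathrm{KL}(\pi\|\nu).$$
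By (3),
$$0\le\kappa=E_U-\tfrac1d\log Z\le E_U+O(\sqrt\chi). \tag{6}$$

The measure $\nu$ is determinantal and can be sampled one label at a time (Hough et al., 2006). Let $Q_j$ be the projection onto the orthogonal complement of $v_{i_1},\dots,v_{i_j}$. For $0\le j<d$ put
$$s_j=1-j/d,\qquad N_j=Q_j/s_j,\qquad y_j(i)=v_i^\top N_jv_i\in[0,1/s_j].$$
On the support of $\nu$ we have $\lambda(y_j)=1$, and Gram–Schmidt gives $Y^2=\prod_jy_j(i_{j+1})$. So under $\nu$, the law of $i_{j+1}$ given the earlier labels is $\nu_j=y_j\lambda$.

Both lemmas below use a parameter $\eta\in[\chi,1/4]$ and $n=\lfloor(1-\eta)d\rfloor$. Thus $\eta d\le d-n\le2\eta d$.

### B.2 The Determinants of the First Model are not Large

**Lemma B.1.** $E_U\le O(\chi^c)$ *and* $\kappa=O(\chi^c)$.

*Proof.* Write $u_{(l)}=u_{i_l}$, and let
$$H=\sum_{l\le n}u_{(l)}u_{(l)}^\top,\qquad \ell=\log\det(\eta I+H).$$
Adding one of the remaining $d-n$ rank-one terms multiplies the determinant by at most $1+1/\eta$. Since $\Delta\ge e^{-d}$, we get $\log X^2\le d+\ell+2\eta d\log(1+1/\eta)$.

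Let $\gamma$ be the law of $(i_1,\dots,i_n)$ under $\nu$, reweighted by $e^{2\ell}$ and normalised. It is exchangeable. The variational formula for KL gives
$$2\,\mathbb E_\pi\ell\le d\kappa+\log\mathbb E_\nu e^{2\ell}\le d\kappa+2\,\mathbb E_\gamma\ell .$$
Therefore
$$E_U\le\kappa/2+1+\tfrac1d\mathbb E_\gamma\ell+O(\sqrt\eta). \tag{7}$$
We bound $\mathbb E_\gamma\ell$ by adapting the resolvent proof of the Marchenko–Pastur law (see Bai and Zhou, 2008) to the dependent labels of $\gamma$. In the rest of this proof, expectations are under $\gamma$.

**Step 1: Conditional laws.** Fix $t\in[\eta,1/\eta]$. Let $G=(tI+H)^{-1}$ and $Q=Q_n$, and define
$$h(i)=\big(1+u_i^\top(\eta I+H)^{-1}u_i\big)^2\,v_i^\top Qv_i,\qquad \varphi(i)=\frac{h(i)}{\lambda(h)\,(1+u_i^\top Gu_i)},$$
$$\Psi=n\,\lambda(\varphi\,uu^\top),\qquad \Phi=(tI+\Psi)^{-1}.$$
A superscript $l$ denotes the same object with position $l$ left out of both $H$ and $Q$.

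By the matrix determinant lemma and the exchangeability of $\nu$, the law of $i_l$ given the other labels has density $h^l/\lambda(h^l)$ with respect to $\lambda$. Both $\lambda(h)$ and $\lambda(h^l)$ are at least $(d-n)/d\ge\eta$, so this density is at most $\eta^{-O(1)}$.

Leaving out $l$ changes each of $G$, $(\eta I+H)^{-1}$ and $Q$ by a matrix $\xi\xi^\top$ with $\|\xi\|^2\le1/\eta$. By (4), each of the three quadratic forms in $\varphi$ changes by at most $1/(\eta\sqrt d)$ in $L^2(\lambda)$. These forms are bounded by $1/\eta$ and the denominators are at least $\eta$, so
$$\|\varphi-\varphi^l\|_{L^2(\lambda)}\le\eta^{-O(1)}/\sqrt d. \tag{8}$$
Since $\Phi-\Phi^l=\Phi(\Psi^l-\Psi)\Phi^l$, the nuclear norms satisfy
$$\|\Phi-\Phi^l\|_*\le\eta^{-O(1)}\sqrt d,\qquad\|G-G^l\|_*\le1/\eta. \tag{9}$$

**Step 2: $\Phi$ and $G$ have almost the same expected trace.** From $I=G(tI+H)$ we get
$$\operatorname{tr}\Phi=t\operatorname{tr}(\Phi G)+\sum_lu_{(l)}^\top\Phi Gu_{(l)}. \tag{10}$$
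Replace $\Phi$ by $\Phi^l$ in term $l$ of the sum. By Hölder's inequality with exponents $2,4,4$, together with (8) and (4), the error is
$$n\,\Big|\lambda\big((\varphi^l-\varphi)\,\langle u,\Phi u_{(l)}\rangle\,\langle u,\Phi^lGu_{(l)}\rangle\big)\Big|\le\eta^{-O(1)}\Big(d\,\lambda(\langle u,\Phi u_{(l)}\rangle^4)\Big)^{1/4}.$$
The bound on the conditional density and (4) give $\mathbb E\sum_{l,l'}\langle u_{(l)},u_{(l')}\rangle^4\le\eta^{-O(1)}d$. So (5) gives
$$\mathbb E\sum_l\lambda(\langle u,\Phi u_{(l)}\rangle^4)\le\eta^{-O(1)}\sqrt\chi .$$
By Jensen's inequality, the expected total error is at most $\eta^{-O(1)}\chi^{1/8}d$.

By Sherman–Morrison, $Gu_{(l)}=G^lu_{(l)}/(1+u_{(l)}^\top G^lu_{(l)})$. Given the other labels, the expectation of $u_{(l)}^\top\Phi^lGu_{(l)}$ is therefore
$$\tfrac1n\operatorname{tr}(\Phi^lG^l\Psi^l)=\tfrac1n\big(\operatorname{tr}G^l-t\operatorname{tr}(\Phi^lG^l)\big).$$
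Insert this in (10), and use (9) and $\sqrt d\le d\sqrt\chi$. With $m(t)=\frac1d\mathbb E\operatorname{tr}G$, we obtain
$$\tfrac1d\mathbb E\operatorname{tr}\Phi^1\le m(t)+\epsilon,\qquad\epsilon=\eta^{-O(1)}\chi^{1/8}.$$

**Step 3: A lower bound on $m(t)$.** By Step 1, exchangeability and Sherman–Morrison,
$$\mathbb E\operatorname{tr}\Psi^1=\mathbb E\sum_l\frac1{1+u_{(l)}^\top G^lu_{(l)}}=\mathbb E\sum_l\big(1-u_{(l)}^\top Gu_{(l)}\big)=n-d+td\,m(t)\le td\,m(t).$$
Jensen's inequality gives $\frac1d\mathbb E\operatorname{tr}\Phi^1\ge1/(t+t\,m(t))$. With Step 2 this gives $t(m+\epsilon)(1+m+\epsilon)\ge1$. Hence $m(t)+\epsilon\ge m_0(t)$, where $m_0$ is the positive solution of $t\,m_0(1+m_0)=1$.

**Step 4: Integration.** Differentiation shows that an antiderivative of $m_0$ is
$$F(t)=\log\Big(1+\frac1{m_0}\Big)-\frac{m_0}{1+m_0}=\log t+2\log(1+m_0)-\frac{m_0}{1+m_0}.$$
The first form gives $F(\eta)\le-1+O(\sqrt\eta)$, and the second gives $F(1/\eta)\ge\log(1/\eta)$. Since $\operatorname{tr}H\le d$, we have $\frac1d\log\det(I/\eta+H)\le\log(1+1/\eta)$. Thus
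$$\tfrac1d\mathbb E_\gamma\ell\le\log(1+1/\eta)-\int_\eta^{1/\eta}m(t)\,dt\le-1+O(\sqrt\eta)+\eta^{-O(1)}\chi^{1/8}.$$
Take $\eta$ to be a sufficiently small positive power of $\chi$. Then (7) becomes $E_U\le\kappa/2+O(\chi^c)$. Together with (6), this proves both claims. ∎

### B.3 The Determinants of the Second Model are Controlled by the Correlation

**Lemma B.2.** $E_V\le\tau+O(\chi^c)$.

The coefficient $1$ in front of $\tau$ is essential. To obtain it, we show that only the part of $v$ which is not explained by $u$ can make $y_j$ fluctuate.

*Proof.* Write $v_i=Mu_i+r_i$. Then $\|r_i\|\le2$, and
$$R:=\lambda(rr^\top)=(I-MM^\top)/d,\qquad\text{so}\quad\operatorname{tr}R=\tau,\quad\|R\|\le1/d.$$
Expectations are now under $\pi$. Let $\pi_j$ be the law of $i_{j+1}$ given the earlier labels, and let $t_j=\|\pi_j-\nu_j\|_1$. The chain rule for KL, Pinsker's inequality and Jensen's inequality give
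$$\sum_j\mathbb E\,t_j\le d\sqrt{2\kappa}. \tag{11}$$

**Step 1: $N_j$ is almost a martingale.** We have $Q_{j+1}=Q_j-z_{j+1}z_{j+1}^\top$, where $z_{j+1}$ is the direction of $Q_jv_{i_{j+1}}$. The $z_j$ are orthonormal. If $i_{j+1}$ had law $\nu_j$, the mean of $z_{j+1}z_{j+1}^\top$ would be $\lambda(Q_jvv^\top Q_j)/s_j=Q_j/(d-j)$. For $j<n$, a direct calculation gives
$$N_{j+1}-N_j=-\frac1{s_{j+1}}\Big(z_{j+1}z_{j+1}^\top-\frac{Q_j}{d-j}\Big)=-\frac{\Xi_{j+1}+\Gamma_j}{s_{j+1}}.$$
Here $\Xi_{j+1}$ is $z_{j+1}z_{j+1}^\top$ minus its conditional mean under $\pi$. The drift $\Gamma_j$ is the difference between its means under $\pi_j$ and $\nu_j$. So $\Gamma_j$ is a signed combination of rank-one projections with total absolute weight $t_j$.

Since $N_0=I$ and $s_j\ge\eta$ for $j\le n$, (11) gives
$$\mathbb E\,\lambda(r^\top N_jr)=\mathbb E\langle R,N_j\rangle\le\tau+\sqrt{2\kappa}/\eta\qquad(j\le n). \tag{12}$$

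**Step 2: Only the residual fluctuates.** Let $D_i=v_iv_i^\top-r_ir_i^\top$ and $e_j(i)=\langle D_i,N_j-I\rangle$. Then
$$y_j=1-\|r\|^2+r^\top N_jr+e_j. \tag{13}$$
For a unit vector $z$ we have $\lambda(|z^\top Dz|)\le2/d$. So by (11), the drift contributes at most $2\sqrt{2\kappa}/\eta$ to $\mathbb E\,\lambda(|e_j|)$.

For the martingale part, note that $z^\top D_iz=\langle Mu_i,z\rangle\langle v_i+r_i,z\rangle$ and $\|v_i+r_i\|\le3$. Cauchy–Schwarz, the orthonormality of the $z_l$ and (5) with $T=M^\top$ give
$$\sum_l\lambda\big((z_l^\top Dz_l)^2\big)\le\Big(\sum_l\lambda(\langle u,M^\top z_l\rangle^4)\Big)^{1/2}\Big(\sum_l\lambda(\langle v+r,z_l\rangle^4)\Big)^{1/2}\le9\chi^{1/4}.$$
For each fixed label $i$, the variables $\langle D_i,\Xi_l\rangle$ are martingale differences with second moments at most $\mathbb E(z_l^\top D_iz_l)^2$. The martingale part therefore has mean square at most $9\chi^{1/4}/\eta^2$ on average over labels. Hence
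$$\mathbb E\,\lambda(|e_j|)\le\big(3\chi^{1/8}+2\sqrt{2\kappa}\big)/\eta\qquad(j\le n). \tag{14}$$

**Step 3: A pointwise bound.** Fix $j\le n$ and a label. Let $b=r^\top N_jr\in[0,\|r\|^2/s_j]$. Let $\psi(y)=\bar y\log_+\bar y$, where $\bar y$ is $y$ clipped to $[0,1/s_j]$ and $\log_+=\max(\log,0)$. The function $\psi$ is non-decreasing and $(1+\log(1/\eta))$-Lipschitz. We claim that
$$\psi(1-\|r\|^2+b)\le b\log(1/s_j).$$
This is clear for $r=0$. If $0<\|r\|\le1$, the argument is a convex combination of $1$ and $b/\|r\|^2$, so convexity of $y\log_+y$ gives the bound $b\log_+(b/\|r\|^2)\le b\log(1/s_j)$. If $\|r\|>1$, the argument is below $b$, and $\psi(b)\le b\log(1/s_j)$. With (13), the claim gives
$$y_j\log_+y_j\le\log(1/s_j)\,r^\top N_jr+(1+\log(1/\eta))\,|e_j|. \tag{15}$$

**Step 4: Summation.** We have $d\,E_V=\sum_j\mathbb E\,\pi_j(\log y_j)$. For $j\le n$,
$$\pi_j(\log y_j)\le\nu_j(\log_+y_j)+t_j\log(1/\eta)=\lambda(y_j\log_+y_j)+t_j\log(1/\eta).$$
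For $j>n$ we use $\log y_j\le\log(1/s_j)$, and these terms sum to at most $d\int_0^\eta\log(1/s)\,ds$. Finally, $\sum_j\log(1/s_j)=\log(1/\Delta)\le d$. Combining (11), (12), (14) and (15), we get
$$E_V\le\tau+O(\sqrt\eta)+\eta^{-O(1)}\big(\chi^{1/8}+\sqrt\kappa\big).$$
By Lemma B.1, $\kappa=O(\chi^c)$. Taking $\eta$ to be a sufficiently small positive power of $\chi$ finishes the proof. ∎

### B.4 Proof of Lemma 4.6

By Jensen's inequality,
$$\mathbb E_{\lambda^d}|XY|=Z\,\mathbb E_\pi\frac1{|XY|}\ge Z\exp\big(-\tfrac d2(E_U+E_V)\big).$$
Recall that $|\det M|=\beta\,\mathbb E_{\lambda^d}|XY|$. So (2), (3) and Lemmas B.1 and B.2 give
$$\rho\ge\beta^{2/d}Z^{2/d}e^{-E_U-E_V}\ge\beta^{2/d}e^{-\tau-O(\chi^c)}.$$
Multiply by $e^\tau=e^{1-\rho}$ and use $e^{-x}\ge1-x$ and $\beta\le1$. ∎

### B.5 Gaussian Unembeddings have Small Coherence

Let the $w_i$ be independent standard Gaussians with directions $\omega_i$. If $d\to\infty$ and $k/(d\log^2d)\to\infty$, the matrix $A$ in (1) has condition number at most $2$ with probability tending to $1$ (Franks and Moitra, 2020). On this event,
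$$\frac\chi d=\big\|A^{\otimes4}\lambda(\|A\omega\|^{-4}\omega^{\otimes4})\big\|^2\le\frac{2^8}{k^2}\sum_{i,j}\langle\omega_i,\omega_j\rangle^4 .$$
The right-hand side has expectation at most $2^8(1/k+3/d^2)$, so $\chi\to0$ in probability.

## C Two Counter-Examples

Both examples use unembeddings which form $d$ tight clusters.

**Lemma C.1.** *Split $k=nd$ labels, $n\ge2$, into $d$ groups of size $n$, and let $g(i)$ be the group of $i$. Take a sequence of matrices in general position whose row directions $\omega_i$ tend to $\sigma_ie_{g(i)}$, where $\sigma_i=\pm1$ and the $e_a$ are the standard basis. Then $C^*_{ij}\to\sigma_i\sigma_j$ if $g(i)=g(j)$, and $C^*_{ij}\to0$ otherwise.*

*Proof.* Scale $A$ in (1) so that $|\det A|=1$. By concavity of the logarithm and (1),
$$\lambda(\log\|A^{-1}u\|^2)\ge\lambda\big(u^\top\log(A^{-\top}A^{-1})\,u\big)=0 .$$
Since $\|A^{-1}u_i\|=1/\|A\omega_i\|$, this says $\prod_i\|A\omega_i\|\le1$.

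Call a set with one label from each group a transversal. Every transversal belongs to a partition of the labels into transversals $S_1,\dots,S_n$, and
$$\prod_a|\det U_{S_a}|=\frac{\prod_a|\det(\omega_i)_{i\in S_a}|}{\prod_i\|A\omega_i\|}\ge1-o(1).$$
Each factor on the left is at most $1$, so every transversal becomes orthonormal in the limit. Cosines between groups thus tend to $0$.

Two vectors of the same group become orthogonal to the same $d-1$ orthonormal vectors, so their cosine tends to $1$ in absolute value. Its sign is eventually that of the ratio of the two determinants formed with these $d-1$ vectors. This sign is the same for $u$ as for $\omega$, and so equals $\sigma_i\sigma_j$. ∎

The limiting matrix has squared Frobenius norm $dn^2$.

### C.1 Equal Sign Patterns do not Force a Constant above 1/4

We prove Theorem 4.8(a), first for $k=4d$. Index the labels by $-2d,\dots,2d-1$. For large $K$ and $0\le a<d$, set $t_{2a}=K^a$, $t_{2a+1}=2K^a$ and $t_{-1-i}=-t_i$. The $t_i$ are increasing. Let
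$$w_i=\big(K^{-m^2/2}\,t_i^m\big)_{m=0}^{d-1}.$$
These rows are in general position, since their minors are multiples of Vandermonde determinants. Let $W'$ be obtained by moving the last three rows to the front and multiplying them by $(-1)^{d-1}$.

The vectors $Wz$ are the values of polynomials of degree less than $d$ at the $t_i$. So $\mathcal S(W)$ consists of the sign vectors with at most $d-1$ sign changes. Append to a sign vector its first entry times $(-1)^{d-1}$. The new number of changes has the parity of $d-1$, so it is at most $d-1$ exactly when the old number is. The new number is also unchanged by moving the last entry of the original vector to the front with the factor $(-1)^{d-1}$. Hence $\mathcal S(W')=\mathcal S(W)$.

The exponent $am-m^2/2$ has its unique maximum at $m=a$. So as $K\to\infty$, Lemma C.1 applies to $W$ with the groups $\{2a,2a+1,-2a-1,-2a-2\}$. It applies to $W'$ with these groups shifted by $3$ modulo $4d$. Working modulo $4d$:

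- two labels in a group of $W$ have the form $\{2b,2b+1\}$ or have sum in $\{-2,-1,0\}$;
- two labels in a group of $W'$ have the form $\{2b+1,2b+2\}$ or have sum in $\{4,5,6\}$.

For $d\ge3$ the two sets of sums are disjoint. A pair which shares a group in both models is therefore $\{2b,2b+1\}$ with $4b+1\equiv5$, or $\{2b+1,2b+2\}$ with $4b+3\equiv-1$. There are at most four such pairs. The limiting correlation is at most $(4d+8)/(16d)=\frac14+\frac1{2d}$.

For $k=4dq$, replace each $t_i$ by the $q$ points $(1+\frac l{2q})t_i$, $0\le l<q$, list all points in increasing order, and move $3q$ rows. Both counts are multiplied by $q^2$. ∎

### C.2 Agreement on Most Labels does not Force Correlation

We prove Theorem 4.8(b). Use $d$ groups of the even size $n=k/d$. For a label $i$ in group $a$, $1\le a<d$, give both models the row $e_a+\sigma_ie_{a+1}$, where the signs sum to zero in each group. Give the last group the row $e_1$ in $W$ and $e_d$ in $W'$.

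Apply $\operatorname{diag}(K,K^2,\dots,K^d)$ to the rows of $W$, and its inverse to the rows of $W'$. As $K\to\infty$, the directions in group $a<d$ tend to $\sigma_ie_{a+1}$ for $W$ and to $e_a$ for $W'$. The last group stays at $e_1$ and $e_d$ respectively. These limits are unchanged if we first add the same generic perturbation to $W$ and $W'$, small enough in terms of $K$. This puts both in general position.

Linear maps do not change $\mathbf C^*$, so Lemma C.1 applies. A group $a<d$ contributes $\sum_{i,j}\sigma_i\sigma_j=0$ to the inner product of the limiting matrices, and the last group contributes $n^2$. The correlation tends to $1/d$. ∎

## D The Softmax Classifier Case

### D.1 Proof of Lemma 3.2

Let $T$ put the rows $(1,w_i)$ in canonical position. Factor $T$ as an orthogonal matrix times a lower triangular matrix. Discarding the orthogonal factor and rescaling, we may take the first row of $T$ to be $(1,0,\dots,0)$. Then $T(1,w)=(1,Aw+b)$ with $A$ invertible.

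Two such matrices differ by a multiple of an orthogonal matrix, and this factor has first row $(1,0,\dots,0)$. It must therefore have the form $\operatorname{diag}(1,O)$ with $O$ orthogonal. ∎

### D.2 Proof of Theorem 5.1

Take a vector $\operatorname{sign}(z_0\mathbf 1+Wz)$ without zeros. After a small perturbation of $z$, the entries of $Wz$ are distinct, and the positive labels are the top $m$ labels of a possible ranking, for some $0\le m\le k$. Conversely, every such top set arises from some $z_0$. So $\mathcal R(W)$ determines $\mathcal S([\mathbf 1,W])$.

Theorems 4.4 and 4.7 therefore apply to $[\mathbf 1,W]$ and $[\mathbf 1,W']$. Write $\hat\rho$, $\hat\chi$ and $\hat M$ for their correlation, coherence and cross matrix. It remains to remove the extra coordinate.

Write the direction of $(1,x_i)$ as $(a_i,b_in_i)$, where $n_i$ is the direction of $x_i$, $a_i,b_i\ge0$ and $a_i^2+b_i^2=1$. Use primes for $W'$. By (1), $\lambda(a^2)=1/(d+1)$ and $(d+1)\lambda(b^2nn^\top)=I_d$. So
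$$P:=(d+1)\lambda(nn^\top)$$
is $I_d$ plus a positive semidefinite matrix of trace $1$, and $\|P\|_F^2\le d+3$. The same holds for $P'$.

Let $M_0$ be $\hat M$ without its first row and column. Then $\|M_0\|\le1$ and $\|M_0\|_F^2\ge(d+1)\hat\rho-2$. Let $M_1=(d+1)\lambda(n'n^\top)$. Since $0\le1-bb'\le a^2+a'^2$, the difference
$$M_1-M_0=(d+1)\lambda\big((1-bb')\,n'n^\top\big)$$
has nuclear norm at most $2$. Hence $\|M_1\|_F^2\ge\|M_0\|_F^2-4$, and
$$\operatorname{corr}(\mathbf C^\circ(W),\mathbf C^\circ(W'))=\frac{\|M_1\|_F^2}{\|P\|_F\|P'\|_F}\ge\frac{(d+1)\hat\rho-6}{d+3}\ge\hat\rho-\frac8d .$$
This gives the first bound.

For the second, let $\chi=\chi(\mathbf C^\circ(W))\ge1/d$. The lifted cosines are $a_ia_j+b_ib_jC^\circ_{ij}$, and the mean of $(C^\circ_{ij})^4$ is $\chi\|P\|_F^2/(d+1)^2$. Using $(x+y)^4\le8x^4+8y^4$, we get
$$\hat\chi\le\frac8{d+1}+8\chi\,\frac{d+3}{d+1}\le24\chi .$$
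Since also $8/d\le8\chi$, the second bound follows after enlarging $L$ and taking $c\le1$. ∎

### D.3 Proof of Theorem 5.2

Each translate of a subspace of dimension $m<d$ contains at most $m+1$ of the $w_i$. The subspace thus contains at most $km/2<\binom k2m/d$ differences when $m>0$, so $BW$ is spread, and likewise $BW'$. Part (a) is now Theorems 4.4 and 4.7 applied to these matrices.

For (b), fix $\Lambda$ and consider any sequence of instances with $\chi\to0$. Then $d\to\infty$. It suffices to find affine maps with error $o(1)$ on all but $o(k)$ labels.

Let $n_{ij}$ and $n'_{ij}$ be the directions of $w_j-w_i$ and $w'_j-w'_i$. By Theorem 4.7, after a linear map of $W'$ the mean of $\|n_{ij}-n'_{ij}\|$ over pairs is $o(1)$. By averaging and Markov's inequality, there are labels $a\ne b$ such that this error is $o(1)$ for the pair $(a,b)$, and for both pairs $(a,i)$ and $(b,i)$ for all but $o(k)$ labels $i$. Translate both models so that $w_a=w'_a=0$, and scale $W'$ so that $\|w'_b\|=\|w_b\|$. Then $\|w'_b-w_b\|=o(1)$.

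Consider the labels within distance $1/4$ of the line through $w_a$ and $w_b$. The difference of any two of them has squared cosine at least $3/4$ with this line. By (1), such pairs make up a fraction at most $4/(3d)$ of all pairs, so there are only $o(k)$ of these labels.

For every other label $i$, the sine of the angle between $n_{ai}$ and $n_{bi}$ is at least $1/(4\Lambda^2)$. So the matrix with these two columns has least singular value bounded below in terms of $\Lambda$. The lengths $p=\|w_i\|$ and $q=\|w_i-w_b\|$ solve
$$p\,n_{ai}-q\,n_{bi}=w_b .$$
For all but $o(k)$ labels, the corresponding lengths in $W'$ solve an $o(1)$ perturbation of this system. They therefore differ from $p$ and $q$ by $o(1)$, and $\|w'_i-w_i\|=o(1)$. ∎
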